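\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}
\newcommand{\prf}[1]{\medskip\noindent{\bf #1.}}

\title{Optimal Kernels and Weightings for Local Polynomial Regression with an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local polynomial regression is studied for arbitrarily placed data. It is shown that every non-negative weighting either gives the same estimator as a truncated linear weighting, or is beaten by one that has smaller variance and no larger leading order bias. This holds in finite samples, for every order of the fit, every derivative and every estimation point. The kernels that minimize the exact mean square error are also determined. There are at most two of them, and for the leading order error they can be computed in linear time. Finally, the linear functionals for which linear weightings suffice in every design are characterized.
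\end{abstract}

\section{Introduction}

We are given observations $y_i=f(x_i)+\varepsilon_i$ at points $x_1<\dots<x_N$. The errors are independent and centered, with variances $\sigma_i^2>0$. We wish to estimate $f^{(q)}(t)$. Local polynomial regression does this by fitting a polynomial of degree $p-1\ge q$ by weighted least squares and differentiating it at $t$. We ask which non-negative weights are best.

The known answers concern the continuum limit with uniformly spread data. In the interior, optimal kernels were found by Gasser, M\"uller and Mammitzsch (1985) and by Granovsky and M\"uller (1989). They come from the parabolic weighting, which is the best symmetric one; see M\"uller (1987) and Fan et al.\ (1997). At an endpoint, Cheng, Fan and Marron (1997) proved that the triangular weighting is best for all $q$ and $p$. Armstrong and Koles\'ar (2020) computed its asymptotic efficiency over H\"older classes.

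The closest work is that of Sidorenko and Riedel (2018a, 2018b). They showed that the kernels produced by non-negative weightings are exactly those with at most $p-1$ sign changes. For $p=q+2$ and a uniform continuum, they found the optimal boundary kernel with a given support, and proved that at the optimal halfwidth it comes from a linear weighting. Their Theorem~7 treats all $(q,p)$ on a uniform half-line, by reference to the argument of Granovsky and M\"uller. For discrete data they offer two methods. One is the best kernel on a given support, which need not come from a non-negative weighting. The other is the weighting borrowed from the continuum, with no claim of finite sample optimality.

A separate line of work optimizes over all linear estimators for a fixed design and a worst case bias; see Sacks and Ylvisaker (1978), Anava and Levy (2016) and Imbens and Wager (2019). Those problems are convex, and truncated polynomial kernels already occur in the first of these papers. A bound on the number of sign changes is not a convex constraint.

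{\em We prove that truncated linear weightings are optimal for every design and every sample size. They contain the best weighting for every tradeoff between bias and variance, for all $q<p$, whether $t$ lies in the interior, near the boundary, or beyond the data.} We also remove the leading order approximation from the problem. As in Granovsky and M\"uller (1989), a variational argument shows that an optimal kernel is a polynomial where it does not vanish. The main point is then to exclude a hole in its support, without help from symmetry or explicit formulas. For some functionals other than $f^{(q)}(t)$ linear weightings do fail, and we identify these functionals exactly.

Section~2 fixes the notation. Section~3 states the main theorem, and Section~4 treats the exact mean square error (MSE). In Section~5, we locate the optimal support and give an algorithm. Section~6 deals with the edge, Section~7 with the uniform continuum, and Section~8 with other functionals. The proofs are in the appendices.

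\section{Mean Square Error of a Weighting}

A {\em discrete design} is a measure $\mu=\sum_{i=1}^N\sigma_i^{-2}\delta_{x_i}$ with $N>p$. A {\em continuous design} is any finite, non-zero, atomless measure $\mu$ with compact support. A {\em design} is either of these. The points of its support are the {\em design points}, and the extreme ones are $x_-$ and $x_+$. Kernels and weightings that agree $\mu$-almost everywhere are identified.

Fix $0\le q<p$ and $t\in\RR$. Let $\Pi_k$ be the space of real polynomials of degree at most $k$, and put $\ell(F)=F^{(q)}(t)$. A {\em kernel} is a function $K\in L^2(\mu)$ that satisfies the moment conditions
\begin{equation}\label{mom}
\int KF\,d\mu=\ell(F),\qquad F\in\Pi_{p-1}.
\end{equation}
For a discrete design, the corresponding estimator is $\sum_iK(x_i)y_i/\sigma_i^2$.

Let $g\in C^p(\RR)$ satisfy $g^{(p)}>0$. The variance, bias and risk of $K$ are
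\begin{equation}
V(K)=\int K^2d\mu,\qquad B(K)=\int Kg\,d\mu-\ell(g),\qquad R=V+B^2 .
\end{equation}
Two choices of $g$ are of interest. If $g=ax^p$ with $a=|f^{(p)}(t)|/p!>0$, then $R$ is the usual {\em leading order MSE}. If $f^{(p)}$ is continuous and has no zero on a compact interval containing $t$ and the design, we may take $g=\pm f$ on that interval. Then $R$ is the {\em exact MSE}.

A {\em weighting} is a measurable function $w\ge0$, bounded on the design, with $\int wF^2d\mu>0$ for all non-zero $F\in\Pi_{p-1}$. The regression minimizes $\sum_iw(x_i)\sigma_i^{-2}(F(x_i)-y_i)^2$ over $F\in\Pi_{p-1}$. By the normal equations, its {\em equivalent kernel} $K_w$ is the unique kernel of the form $wP$ with $P\in\Pi_{p-1}$. We call $w$ a {\em linear weighting} if $w(x)=(\alpha+\beta x)_+$. Up to a constant factor, such a weighting is one of
\[
1,\qquad (L-x)_+,\qquad (x-L)_+ .
\]

For sets, write $E<E'$ if every point of $E$ is less than every point of $E'$. We say that $K$ has at least $m$ {\em sign changes} if there are Borel sets $E_0<\dots<E_m$ for which the integrals $\int_{E_j}K\,d\mu$ are non-zero and alternate in sign. Each $E_j$ may be shrunk to the part where $K$ has the sign of the integral, so the count depends only on $\sgn K$.

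Let $\cK$ be the class of kernels with at most $p-1$ sign changes. It contains every $K_w$. It is weakly closed in $L^2(\mu)$, because having $p$ sign changes is a weakly open condition. By weak compactness, $R$ attains its minimum on $\cK$. So does $V$ on every non-empty set $\{K\in\cK:|B(K)|\le b\}$. We call the latter minimizers {\em efficient}. Thus $K\in\cK$ is efficient if and only if no $K'\in\cK$ has $|B(K')|\le|B(K)|$ and $V(K')<V(K)$. Every minimizer of $R$ on $\cK$ is efficient.

\section{Optimality of Linear Weightings}

Our main result concerns the leading order MSE.

\stm{Theorem 1}{Let $g=ax^p$. For every design, every $0\le q<p$ and every real $t$, each efficient kernel is the equivalent kernel of a linear weighting. Consequently, if $K$ is the equivalent kernel of any weighting, or any kernel with at most $p-1$ sign changes, then either $K=K_u$ for a linear weighting $u$, or there is a linear weighting $u$ with
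\[
|B(K_u)|\le|B(K)|\qquad\text{and}\qquad V(K_u)<V(K).
\]}

Efficiency does not depend on $a$, so the better weighting $u$ can be chosen without knowing $f$. It has strictly smaller MSE for every polynomial $f$ of degree at most $p$. The same family serves every criterion that increases with $|B|$ and $V$. In particular, {\em the search over $N$ free weights reduces to the choice of one number $L$ and one direction.}

The theorem is consistent with the optimality of the parabolic weighting among symmetric ones, since we allow asymmetric weightings as well. Note that a linear weighting always reaches one end of the design. When the leading order MSE is used, the design should therefore consist of the points at which the Taylor approximation is trusted. The next result needs no such precaution.

\section{Optimal Kernels for the Exact Mean Square Error}

Let $U$ be the space of functions $Q=P+cg$ with $P\in\Pi_{p-1}$ and $c\in\RR$. The letter $c$ always denotes the coefficient of $g$ in $Q$. A {\em window} is either $\RR$ or an open half-line that contains at least $p$ design points. We say that $K\in\cK$ has {\em standard form} if
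\begin{equation}\label{std}
K=Q\one_I,\qquad Q\in U,\qquad cB(K)\le0,
\end{equation}
where $I$ is a window and $Q$ vanishes at the endpoint of $I$, if there is one.

\stm{Theorem 2}{For every design and every $g$ with $g^{(p)}>0$, each efficient kernel has standard form and is the equivalent kernel of a weighting.}

Hence the best kernel for the true function $f$ is a polynomial plus a multiple of $f$, cut off on at most one side. The proof also gives the weighting. Suppose that $K$ is non-zero at more than $p$ design points and that the cut-off removes something. Then $Q$ has zeros $\xi_1<\dots<\xi_p$ in $(x_-,x_+)$, the endpoint $L$ of $I$ is $\xi_1$ or $\xi_p$, and $K=K_w$ for
\begin{equation}\label{exactw}
w(x)=|x-L|\,\one_I(x)\;g[\xi_1,\dots,\xi_p,x].
\end{equation}
The last factor is a divided difference, and it equals a value of $g^{(p)}/p!$. {\em The exactly optimal weighting is then a linear weighting multiplied by an average of $|f^{(p)}|$.}

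\section{Optimal Support and Its Computation}

For a window $I$, let $K^I$ minimize $R$ among all kernels that vanish outside $I$, with no restriction on sign changes. For the leading order MSE, this is the optimal kernel of Sidorenko and Riedel (2018a, Section~3). We have $K^I=Q^I\one_I$, where $Q^I\in U$ solves
\begin{equation}\label{sys}
\int_IQF\,d\mu=\ell(F)\quad(F\in\Pi_{p-1}),\qquad c+\int_IQg\,d\mu=\ell(g).
\end{equation}
Indeed, this system has a unique solution, because $\int_IQ^2d\mu+c^2$ is positive definite on $U$. The last equation says that $c=-B(K^I)$. If $\varphi$ vanishes outside $I$ and is orthogonal to $\Pi_{p-1}$, it follows that
\[
R(K^I+\varphi)=R(K^I)+\int\varphi^2d\mu+\Big(\int\varphi g\,d\mu\Big)^2 .
\]
So the minimizer is unique. Moreover, $R(K^I)=\ell(Q^I)$.

\stm{Theorem 3}{For every design and every $g$ with $g^{(p)}>0$, each minimizer of $R$ on $\cK$ equals $K^I$ for some window $I$. If $I'\supset I$ is a window with $K^{I'}\in\cK$, then $K^{I'}=K^I$. Consequently there are at most two minimizers. For a discrete design and $g=ax^p$, they can be found with $O(p^3N)$ arithmetic operations and comparisons.}

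The rule is to {\em take, from each end of the data, the longest window whose optimal kernel has at most $p-1$ sign changes, and keep the better of the two.} By Theorem~2, the result is the best local polynomial regression of order $p-1$. Section~7 gives an example with two minimizers.

\section{Estimation at the Edge and Forecasting}

When $t$ is at or beyond an end of the design, Theorem~1 becomes an exact minimax statement. Let $\mathcal F_M$ be the class of functions whose derivative of order $p-1$ is Lipschitz with constant $M>0$.

\stm{Corollary 4}{Let $t\le x_-$. For any design and any weighting $w$, there is a weighting $u$, equal to $1$ or to $(L-x)_+$, such that either $K_u=K_w$, or $K_u$ has smaller variance than $K_w$ and no larger maximal absolute bias over $\mathcal F_M$. In particular, one of these weightings minimizes the maximal MSE over $\mathcal F_M$ among all local polynomial regressions of order $p-1$.}

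This is a finite sample form, valid in every design, of the optimality of the triangular weighting proved by Cheng, Fan and Marron (1997). The case $t\ge x_+$ follows by reflection. The proof uses the fact that the Peano kernel of a local polynomial estimator has one sign at the edge. This fact is not new; see, for instance, Dodin (2021).

\section{Optimal Boundary Kernels in the Continuum Limit for All $q$ and $p$}

Let $d\mu=N\sigma^{-2}dx$ on $[0,1]$, and consider the leading order MSE. For $0<h\le\frac12$, put $I=(-\infty,2h)$, $z=t/h-1$ and $y=x/h-1$. Define $h_0$, $\theta$ and $\kappa$ by
\[
h_0^{2p+1}=\frac{(p-q)(2p+1)\,((2p-1)!!)^2\,\sigma^2}{2(p+q+1)\,N f^{(p)}(t)^2},
\qquad
\frac{\theta}{1-\theta}=\frac{p-q}{p+q+1}\Big(\frac h{h_0}\Big)^{2p+1},
\]
and $\kappa=(2p+1)\theta-(p-q)$. Then $\kappa$ has the sign of $h-h_0$. Let $P_k$ denote the Legendre polynomials.

\stm{Theorem 5}{On $[0,2h]$ we have $N\sigma^{-2}K^I(x)=h^{-q-1}G(y)$, where
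\begin{equation}\label{G}
G(y)=\sum_{k=q}^{p-1}\big(k+\tfrac12\big)P_k^{(q)}(z)P_k(y)+\theta\big(p+\tfrac12\big)P_p^{(q)}(z)P_p(y).
\end{equation}
If $h=h_0$ and $0\le t\le2h$, then $K^I$ is the equivalent kernel of a weighting that is linear on $[0,2h]$ and zero elsewhere. For every real $t$, each minimizer of $R$ on $\cK$ is $K^{\RR}$, or the kernel \eqref{G} whose $h$ is the largest root in $(0,\frac12)$ of
\begin{equation}\label{root}
(1+z)P_p^{(q+1)}(z)+\kappa P_p^{(q)}(z)=0,
\end{equation}
or the kernel obtained in the same way from the right end.}

For $p=q+2$, this gives Theorems~1 and~6 of Sidorenko and Riedel (2018a), and \eqref{root} reduces to the halfwidth equation in their Appendix~B. At $t=0$, the only possible root is $h=h_0$, for all $q$ and $p$.

As an example, take $p=2$, $q=0$, $t=\frac12$ and $h_0<\frac12$. For the full window, formula \eqref{ends} below gives $G(\pm1)=-\kappa/4<0$, while $\int_{-1}^1G\,dy=1$. Hence $K^{\RR}\notin\cK$. A minimizer must then be cut off on exactly one side, and its mirror image is a second minimizer.

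\section{Linear Weightings for Other Functionals}

The definitions of Section~2, with $g=x^p$, make sense for any linear functional $\ell$ on $\Pi_p$ that does not vanish identically on $\Pi_{p-1}$. Associate with $\ell$ the polynomial
\[
\Phi(s)=\ell\big((x-s)^p\big),
\]
where $\ell$ acts on the variable $x$.

\stm{Theorem 6}{Let $p\ge2$. If all zeros of $\Phi$ are real, then Theorem~1 holds for $\ell$ in every design. If $\Phi$ has a non-real zero, then for some discrete design the kernel of the weighting $1+x^2$ is efficient and is not the equivalent kernel of any linear weighting.}

For $f^{(q)}(t)$, the polynomial $\Phi$ is a multiple of $(t-s)^{p-q}$. Linear weightings also suffice for $f(t)+\gamma f'(t)$, where $\Phi=(t-s)^{p-1}(t-s+p\gamma)$. They do not suffice for the mean of $f$ over an interval when $p\ge2$, or for an increment $f(t_2)-f(t_1)$ when $p\ge3$.

\section{Conclusion}

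In Section~3, we have shown that truncated linear weightings contain the best local polynomial regression for every tradeoff between variance and leading order bias, in every design. In Sections~4 and~5, we have found the optimal kernels for the exact MSE and reduced the search to two candidates. Section~6 gives exact minimax weightings at the edge, and Section~7 gives explicit boundary kernels for all orders. Section~8 shows that real zeros of $\Phi$ are necessary and sufficient for the main theorem. The optimal $L$ depends on $f^{(p)}$, as an optimal halfwidth does. We have not studied its selection from the data.

\appendix
\section*{Appendix A.\quad Sign of the Bias}
\setcounter{section}{1}\setcounter{equation}{0}

The counting of sign changes under integration used here is classical; see Karlin and Novikoff (1963) and M\"uller (1985).

Let $\eta$ be a finite signed measure with compact support. An {\em $m$-alternation of $\eta$ ending in $\epsilon=\pm1$} is a sequence of Borel sets $E_1<\dots<E_m$ with $\sgn\eta(E_j)=(-1)^{m-j}\epsilon$.

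If $\eta$ has total mass zero, let $T\eta$ be the measure with density $k(y)=\eta((y,\infty))$. It is supported in the convex hull of the support of $\eta$, and it vanishes only if $\eta$ does. For locally absolutely continuous $F$, we have $\int F\,d\eta=\int F'\,d(T\eta)$. We need the following form of Rolle's theorem.
\begin{quote}
$(*)$ If $T\eta$ has an $m$-alternation ending in $\epsilon$, with $m\ge1$, then $\eta$ has an $(m+1)$-alternation ending in $\epsilon$.
\end{quote}
To see this, choose $y_1<\dots<y_m$ with $\sgn k(y_j)=(-1)^{m-j}\epsilon$. The intervals $(-\infty,y_1],(y_1,y_2],\dots,(y_m,\infty)$ have masses $-k(y_1),\,k(y_1)-k(y_2),\dots,k(y_m)$, and these alternate as required.

Now let $K$ be a kernel and put $n=p-q$. By \eqref{mom}, the measure $K\mu$ annihilates $\Pi_{q-1}$, so $\nu=T^q(K\mu)$ is defined. The measure $\eta=\nu-\delta_t$ annihilates $\Pi_{n-1}$, so $\Omega=T^n\eta$ is defined. Its density is the Peano kernel:
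\begin{equation}\label{peano}
\int Kf\,d\mu-f^{(q)}(t)=\int f^{(p)}\,d\Omega .
\end{equation}
If $q\ge1$, then $\nu$ has a density and $\eta\ne0$. Therefore $\Omega=0$ only when $q=0$ and $K\mu=\delta_t$.

\stm{Lemma 7}{Let $\Omega$ have an $m$-alternation ending in $\epsilon$, with $m\ge1$. If $m+n\ge3$, then $K\mu$ has an $(m+p-2)$-alternation ending in $\epsilon$. If $t\le x_-$, then $K\mu$ has an $(m+p-1)$-alternation ending in $\epsilon$.}

\prf{Proof} By $(*)$, $\eta$ has an $(m+n)$-alternation ending in $\epsilon$. At most one of its sets contains $t$, and on the others $\eta$ and $\nu$ agree. Delete two adjacent sets, including the one that contains $t$ if there is one. This leaves an $(m+n-2)$-alternation of $\nu$, still ending in $\epsilon$. If $t\le x_-$, then $\eta$ is supported in $[t,\infty)$. In that case only the first set can contain $t$, and we delete that set alone. In both cases, apply $(*)$ a further $q$ times. $\square$

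\medskip
The next lemma is the only property of $\ell$ used in Appendix~B.

\stm{Lemma 8}{Let $p\ge2$, and let $A$ be a polynomial of degree exactly $p-2$ with only real zeros and leading coefficient $r$. Let $K$ be a kernel such that $K\mu$ is not concentrated at one point and $KA>0$ almost everywhere on $\{K\ne0\}$. Then $rB(K)>0$.}

\prf{Proof} We have $\ell(A)=\int KA\,d\mu>0$. Hence $q\le p-2$, that is, $n\ge2$. Also $\Omega\ne0$.

Suppose that $rB(K)\le0$. Since $B(K)=\int g^{(p)}d\Omega$ and $g^{(p)}>0$, the measure $\Omega$ has a $1$-alternation ending in $-\sgn r$. By Lemma~7, $K\mu$ has a $(p-1)$-alternation ending in $-\sgn r$. So $A$ takes alternating signs at $p-1$ points, and the last sign is $-\sgn r$. Near $+\infty$, it has the sign of $r$. Thus $A$ has at least $p-1$ zeros, which is impossible. $\square$

\section*{Appendix B.\quad Proofs of Theorems 1, 2, 3}
\setcounter{section}{2}\setcounter{equation}{0}

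By Rolle's theorem, a non-zero $Q\in U$ has at most $p$ zeros. If it has zeros $\xi_1<\dots<\xi_p$, then $c\ne0$, and Newton's interpolation formula gives
\begin{equation}\label{newton}
Q(x)=c\,g[\xi_1,\dots,\xi_p,x]\prod_{j=1}^p(x-\xi_j).
\end{equation}
The divided difference is positive and continuous in all its arguments, including coincident ones.

Call a set $S$ {\em large} if the restriction of $\mu$ to $S$ is not concentrated on $p$ points. Then $\int_SQ^2d\mu$ is positive definite on $U$. Call a kernel large if $\{K\ne0\}$ is large, and {\em small} otherwise. In a continuous design every kernel is large. In a discrete design, each set of $p$ design points carries exactly one kernel, so there are finitely many small kernels.

\stm{Lemma 9}{A large efficient kernel has standard form.}

\prf{Proof} Let $S_\delta=\{|K|>\delta\}$. This set is large for all small $\delta>0$. If $\varphi$ is bounded and vanishes outside $S_\delta$, then $K+\varepsilon\varphi$ has the same signs as $K$ for small $|\varepsilon|$. If $\varphi$ is also orthogonal to $U$, then $K+\varepsilon\varphi$ lies in $\cK$ and has the same bias as $K$. Efficiency gives $\int K\varphi\,d\mu=0$. Such $\varphi$ are dense in the orthogonal complement of $U$ in $L^2(S_\delta,\mu)$, because the elements of $U$ are bounded on the design. Hence $K$ agrees on $S_\delta$ with some $Q\in U$. Since $S_\delta$ is large, $Q$ does not depend on $\delta$. Thus $K=Q$ on $\{K\ne0\}$.

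Choose $\psi\in U\one_{S_\delta}$ orthogonal to $\Pi_{p-1}$, with $\int\psi g\,d\mu=1$. Then $\int K\psi\,d\mu=c$. For small $|\varepsilon|$, we have $K+\varepsilon\psi\in\cK$ and
\begin{equation}\label{pert}
B(K+\varepsilon\psi)=B(K)+\varepsilon,\qquad V(K+\varepsilon\psi)=V(K)+2c\varepsilon+O(\varepsilon^2).
\end{equation}
If $cB(K)>0$, both $|B|$ and $V$ could be reduced. Therefore $cB(K)\le0$.

Let $Z=\{K=0,\ Q\ne0\}$. If $\mu(Z)=0$, then \eqref{std} holds with $I=\RR$. Suppose that $\mu(Z)>0$. We claim that
\begin{quote}
$K+Q\one_E$ has at least $p$ sign changes for every $E\subset Z$ with $\mu(E)>0$.
\end{quote}
Choose $\tilde Q\in U$ so that $\varphi=Q\one_E-\tilde Q\one_{S_\delta}$ is orthogonal to $U$. Then
\[
\int K\varphi\,d\mu=\int_{S_\delta}Q\varphi\,d\mu=-\int_EQ^2d\mu<0 .
\]
For small $\varepsilon>0$, the kernel $K+\varepsilon\varphi$ has the same bias as $K$ and smaller variance, so it is not in $\cK$. It has the same signs as $K+Q\one_E$. This proves the claim.

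Taking $E=Z$ shows that $Q$ has $p$ sign changes, and hence zeros $\xi_1<\dots<\xi_p$ in $(x_-,x_+)$. They cut the line into open intervals $J_0<\dots<J_p$, on which the sign of $Q$ alternates by \eqref{newton}. A function $Q\one_S$ has $p$ sign changes if and only if $\mu(S\cap J_j)>0$ for every $j$.

Let $\mu(Z\cap J_k)>0$, and apply the claim to $E=Z\cap J_k$. It shows that $K$ is non-zero on a set of positive measure in every $J_j$ with $j\ne k$. Since $K\in\cK$, it must vanish on $J_k$. These two properties determine $k$. So $Z$ lies in $J_k$ up to a null set, and $K=Q\one_{\RR\setminus J_k}$.

If $0<k<p$, put $A=c\prod_{j\ne k,k+1}(x-\xi_j)$. By \eqref{newton}, $KA>0$ on $\{K\ne0\}$. Lemma~8 then gives $cB(K)>0$, a contradiction. Hence $k=0$ or $k=p$, and $K$ has standard form. Formula \eqref{exactw} follows from \eqref{newton}. $\square$

\prf{Proof of Theorem 2} In view of Lemma~9, the standard form remains to be proved only for small kernels in a discrete design. This takes three steps.

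\medskip
{\em Step 1. A small kernel $K$ that is a local minimizer of $V$ on $\cK$ belongs to $\Pi_{p-1}$.}

Let $K$ be carried by a set $S$ of $p$ design points. Let $w_\varepsilon$ equal $1$ on $S$ and $\varepsilon\in(0,1)$ elsewhere, and let $K_\varepsilon=w_\varepsilon P_\varepsilon$ be its equivalent kernel. The normal equations are non-singular at $\varepsilon=0$, so $K_\varepsilon\to K$ as $\varepsilon\to0$. Since $K-K_\varepsilon$ is orthogonal to $P_\varepsilon=K_\varepsilon/w_\varepsilon$,
\[
V(K)=\int\frac{K^2}{w_\varepsilon}\,d\mu
=\int\frac{K_\varepsilon^2}{w_\varepsilon}\,d\mu+\int\frac{(K-K_\varepsilon)^2}{w_\varepsilon}\,d\mu
\ge V(K_\varepsilon)+\int(K-K_\varepsilon)^2d\mu .
\]
Local minimality forces $K_\varepsilon=K$ for small $\varepsilon$. Then $P_\varepsilon$ vanishes at the design points outside $S$, and $K=P_\varepsilon$ on the whole design.

\medskip
{\em Step 2. For every $K\in\cK$ there is a $K^*$ of standard form with $|B(K^*)|\le|B(K)|$ and $V(K^*)\le V(K)$.}

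Choose numbers $b_j$ that decrease strictly to $|B(K)|$ and differ from the absolute bias of every small kernel. Let $K_j$ minimize $V$ on $\cK$ subject to $|B|\le b_j$. Then $V(K_j)\le V(K)$. If $K_j$ is large, Lemma~9 applies to it. If $K_j$ is small, the bias constraint is slack and Step~1 applies, giving standard form with $c=0$ and the window $\RR$. In both cases $K_j=Q_j\one_{I_j}$ has standard form, and $I_j$ contains more than $p$ design points. The bound on the variance therefore makes the sequence $Q_j$ bounded in $U$.

Replace $I_j$ by $\RR$ whenever it contains the whole design. Along a subsequence, $Q_j\to Q$, and one of two cases occurs. Either all $I_j$ equal $\RR$, and we put $I=\RR$. Or they are half-lines of one direction whose endpoints converge to some $L$, and we let $I$ be the open half-line of that direction with endpoint $L$. In the second case $Q(L)=0$, and $I$ contains at least $p$ design points. In both cases $K_j\to K^*=Q\one_I$ at every design point; at the point $L$ this follows from $Q(L)=0$. Membership in $\cK$, the inequality $cB\le0$, and the bounds on $|B|$ and $V$ pass to the limit.

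\medskip
{\em Step 3. A small efficient kernel $K$ has standard form.}

Let $K$ be carried by a set $S$ of $p$ design points. Let $\mu'$ equal $\mu$ on $S$ and $\mu/2$ elsewhere. Then $K$ is also a kernel for $\mu'$, with the same bias and variance. Step~2 for $\mu'$ gives a kernel $K^*$ of standard form whose absolute bias and variance, computed with $\mu'$, do not exceed those of $K$.

Let $K'$ equal $K^*$ on $S$ and $K^*/2$ elsewhere. Since $K'\mu=K^*\mu'$, the function $K'$ belongs to the class $\cK$ for $\mu$, and $|B(K')|\le|B(K)|$. Furthermore,
\[
V(K')=\int (K^*)^2d\mu'-\frac14\int_{\RR\setminus S}(K^*)^2d\mu
\le V(K)-\frac14\int_{\RR\setminus S}(K^*)^2d\mu .
\]
As $K$ is efficient, $K^*$ vanishes outside $S$. The set $S$ carries only one kernel, so $K=K^*$. The two designs have the same points, so $K$ has standard form for $\mu$.

\medskip
It remains to produce a weighting, which we do as in Theorem~3 of Sidorenko and Riedel (2018a). A small kernel is equivalent to the indicator of $p$ design points that carry it. Now let $K=Q\one_I$ be large. The zeros of $Q$ cut $I$ into finitely many open intervals; discard those of measure zero. Between any two consecutive remaining intervals on which $Q$ has opposite signs, choose one zero of $Q$. At most $p-1$ zeros are chosen, because $K\in\cK$. Let $\tilde P$ be the polynomial with these simple zeros and the appropriate sign. Put $w=K/\tilde P$ where $K\ne0$, and $w=0$ elsewhere. Then $w\ge0$, and $w$ is bounded on the design since $Q\in C^1$. It is positive on a large set, and $K=w\tilde P=K_w$. $\square$

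\medskip
We record a simple remark.
\begin{quote}
$(**)$ If \eqref{std} holds with $I=\RR$ and $Q$ has a real zero $L\notin(x_-,x_+)$, then it also holds for the half-line with endpoint $L$ that contains $(x_-,x_+)$.
\end{quote}
Indeed, this half-line omits at most one design point, and $Q$ vanishes there.

\stm{Lemma 10}{Let $K\in\cK$ have the form $K=c\rho(x)\prod_{j=1}^m(x-\xi_j)$, where $c\ne0$ and $\rho$ is positive and continuous. Suppose that $m\le p$, that $p-m$ is even, and that $x_-<\xi_1\le\dots\le\xi_m<x_+$. Then $cB(K)>0$.}

\prf{Proof} The kernel is non-zero near both $x_-$ and $x_+$, so $K\mu$ is not concentrated at one point. If $m\le p-2$, take $A=c(x-y)^{p-2-m}\prod_j(x-\xi_j)$ with $y>x_+$. Now let $m=p$. The intervals $(-\infty,\xi_1)$ and $(\xi_p,\infty)$ have positive measure, and $K$ has fewer than $p$ sign changes. So $p\ge2$, and some interval $(\xi_k,\xi_{k+1})$ is empty or has measure zero. Take $A=c\prod_{j\ne k,k+1}(x-\xi_j)$. In both cases $KA>0$ almost everywhere on $\{K\ne0\}$, and Lemma~8 applies. $\square$

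\prf{Proof of Theorem 1} Let $K$ be efficient, and write it in standard form. If $I=\RR$ and $c=0$, then $K$ is the equivalent kernel of the weighting~$1$.

If $I=\RR$ and $c\ne0$, then $Q$ is a polynomial of degree $p$. Collect $a$ and the monic irreducible quadratic factors of $Q$ into $\rho$. If all real zeros of $Q$ were in $(x_-,x_+)$, Lemma~10 would contradict $cB(K)\le0$. By $(**)$, we may therefore assume that $I$ is a half-line.

If $I$ is a half-line with endpoint $L$, then $Q=(x-L)\tilde P$ with $\tilde P\in\Pi_{p-1}$. So $K$ is the equivalent kernel of the linear weighting $|x-L|\one_I$.

For the second assertion, let $K\in\cK$ be arbitrary. If $K$ is not efficient, minimize $V$ on $\cK$ subject to $|B|\le|B(K)|$. The minimizer is efficient and has smaller variance than $K$. $\square$

\prf{Proof of Theorem 3} Let $K$ minimize $R$ on $\cK$. It is efficient, so $K=Q\one_I$ has standard form. If $K$ is large, the perturbation \eqref{pert} gives $c+B(K)=0$. Then $Q$ solves \eqref{sys}, so $Q=Q^I$ and $K=K^I$.

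Let $K$ be small, so that the design is discrete. By $(**)$, we may assume that either $I$ is a half-line or all real zeros of $Q$ lie in $(x_-,x_+)$. Let $H\subset I$ be the closed interval between the first and last design points of $I$. Suppose that $K\ne K^I$. For $0<\varepsilon<1$, the kernel
\[
(1-\varepsilon)K+\varepsilon K^I=Q_\varepsilon\one_I,\qquad Q_\varepsilon=(1-\varepsilon)Q+\varepsilon Q^I,
\]
has smaller risk than $K$, and so it has at least $p$ sign changes. Thus $Q_\varepsilon$ has $p$ distinct zeros in $H$ and has the form \eqref{newton}. Let $\varepsilon\to0$ along a subsequence. Then $Q$ has the form \eqref{newton} with $\xi_1\le\dots\le\xi_p$ in $H$, and $c\ne0$ because $Q\ne0$. In particular, $Q$ has no zero outside $H$, so $I$ is not a half-line. Lemma~10 now gives $cB(K)>0$, a contradiction. Hence $K=K^I$.

If $I'\supset I$ and $K^{I'}\in\cK$, then $R(K^{I'})\le R(K^I)\le R(K^{I'})$. The minimizer on $I'$ is unique, so $K^{I'}=K^I$. The windows form two chains under inclusion, and each chain therefore contains at most one minimizer.

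For the algorithm, run through the windows that consist of the first $n$ or the last $n$ design points, $p\le n\le N$. The power sums in \eqref{sys} are updated in $O(p)$ operations per window, and the system is solved in $O(p^3)$. Accept the window if $n=p$, or if $\deg Q^I<p$, or if $Q^I$ has a real zero outside the interior of $H$. Sturm's algorithm decides the last condition in $O(p^2)$ operations.

Every accepted kernel lies in $\cK$. Conversely, let $K$ be a minimizer. By the proof of Theorem~1, it has a standard form in which $c=0$ or $I$ is a half-line. In the first case we may choose $I$ as above, using $(**)$ if necessary. So $K=K^I$ for such a window, and $Q=Q^I$ when $n>p$. This window is accepted. The minimizers are therefore the accepted kernels with the least value of $R(K^I)=\ell(Q^I)$. $\square$

\section*{Appendix C.\quad Proofs of Corollary 4 and Theorems 5, 6}
\setcounter{section}{3}\setcounter{equation}{0}

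\prf{Proof of Corollary 4} Take $g=Mx^p/p!$ and let $K\in\cK$. If $\Omega$ took both signs, Lemma~7 with $m=2$ would give $K$ at least $p$ sign changes. So $\Omega$ has one sign. By \eqref{peano}, the maximal absolute bias over $\mathcal F_M$ is $M|\Omega|(\RR)=|B(K)|$. It thus suffices to show that every efficient $K$ comes from one of the weightings $1$ and $(L-x)_+$.

If $B(K)=0$, then $\Omega=0$ and $K\mu=\delta_t$. The design is then discrete with $t=x_1$, and the weighting $(x_{p+1}-x)_+$ produces $K$.

Let $B(K)\ne0$. By the proof of Theorem~1, we need only exclude a standard form with $I=(L,\infty)$. In that case $K=(x-L)_+\tilde P$, and the coefficient of $x^{p-1}$ in $\tilde P$ is $cM/p!$. By Lemma~7 with $m=1$, the measure $K\mu$ has a $p$-alternation ending in $\sgn B(K)$. So $\tilde P$ takes alternating signs at $p$ points, and all its $p-1$ zeros lie between them. Its leading coefficient therefore has the sign of $B(K)$. This contradicts $cB(K)\le0$. $\square$

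\prf{Proof of Theorem 5} By \eqref{sys}, $G$ is a polynomial of degree at most $p$. The moment conditions read $\int_{-1}^1GP_k\,dy=P_k^{(q)}(z)$ for $k<p$, and they give the sum in \eqref{G}. Write the coefficient of $P_p$ as $(p+\frac12)d$. Since $P_p^{(p)}=(2p-1)!!$, the terms of $R$ that involve $d$ are
\[
\frac{\sigma^2(p+\frac12)}{Nh^{2q+1}}\,d^2+\Big(\frac{f^{(p)}(t)\,h^{p-q}}{(2p-1)!!}\Big)^2\big(d-P_p^{(q)}(z)\big)^2 .
\]
The minimum is at $d=\theta P_p^{(q)}(z)$, which proves \eqref{G}.

The standard recurrences for Legendre polynomials give
\[
\sum_{k<p}(2k+1)P_k(z)=P_p'(z)+P_{p-1}'(z)=(1+z)P_p'(z)-pP_p(z).
\]
Differentiate $q$ times, and use $P_k(1)=1$ and the parity of $P_k$. This yields
\begin{equation}\label{ends}
\begin{aligned}
2G(1)&=(z+1)P_p^{(q+1)}(z)+\kappa P_p^{(q)}(z),\\
2(-1)^pG(-1)&=(z-1)P_p^{(q+1)}(z)+\kappa P_p^{(q)}(z).
\end{aligned}
\end{equation}
If $h=h_0$ and $|z|\le1$, then $\kappa=0$ and $(-1)^pG(1)G(-1)\le0$. A polynomial of degree $p$ whose real zeros all lie in $(-1,1)$ satisfies the opposite strict inequality. So either $\deg G<p$, or $G$ has a real zero $y_0$ with $|y_0|\ge1$. The required weighting on $[-1,1]$ is $1$ or $|y-y_0|$, respectively.

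Finally, let a minimizer differ from $K^{\RR}$. By the proof of Theorem~3, it equals $K^I$, where $Q^I$ vanishes at the endpoint of $I$ and this endpoint lies in $(0,1)$. By reflection, assume that $I=(-\infty,2h)$. Then $G(1)=0$, which is \eqref{root}. A larger root $h'<\frac12$ would give a kernel in $\cK$, since its polynomial would have at most $p-1$ zeros in $(0,2h')$. That kernel is non-zero almost everywhere on $(2h,2h')$, so it differs from $K^I$. This contradicts Theorem~3. $\square$

\prf{Proof of Theorem 6} We use two known facts about a non-zero real polynomial $\Lambda(s_1,\dots,s_p)$ that is affine in each variable. Call $\Lambda$ {\em stable} if it has no zero with all variables in the open upper half-plane.
\begin{itemize}
\item $\Lambda$ is stable if and only if $\partial_i\Lambda\,\partial_j\Lambda-\Lambda\,\partial_i\partial_j\Lambda\ge0$ on $\RR^p$ for all $i,j$ (Br\"and\'en (2007), Theorem~5.6).
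\item If $\Lambda$ is symmetric, it is stable if and only if $\Lambda(s,\dots,s)$ has only real zeros. This follows from the Grace--Walsh--Szeg\H{o} theorem (ibid., Theorem~5.8).
\end{itemize}
Apply them to $\Lambda=\ell\big(\prod_j(x-s_j)\big)$, for which $\Lambda(s,\dots,s)=\Phi(s)$. With $A=\prod_{j\ge3}(x-s_j)$, we have
\[
\partial_1\Lambda\,\partial_2\Lambda-\Lambda\,\partial_1\partial_2\Lambda=\ell(Ax)^2-\ell(A)\,\ell(Ax^2).
\]
This is minus the determinant of the quadratic form $D\mapsto\ell(AD^2)$ on $\Pi_1$. Hence $\Phi$ has a non-real zero if and only if this form is positive definite for some polynomial $A$ of degree $p-2$ with only real zeros, the leading coefficient now being arbitrary.

Suppose that $\Phi$ has only real zeros, and let $K$, $A$ and $r$ be as in Lemma~8. For $D=\alpha+\beta x$,
\[
\ell(AD^2)=\int KAD^2\,d\mu-r\beta^2B(K).
\]
The integral is positive for $D\ne0$. So $rB(K)\le0$ would make the form positive definite. Thus Lemma~8 holds for $\ell$, and the proofs of Theorems~2 and~1 apply unchanged.

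Conversely, let the form be positive definite for some $A$. After a small perturbation, the zeros of $A$ are real and simple. Let $C$ be the convex cone in the dual of $\Pi_p$ generated by the functionals $A(y)\delta_y$, $y\in\RR$. Suppose that $F\in\Pi_p$ is non-zero and that all elements of $C$ are non-negative on $F$. Then $AF\ge0$ on $\RR$, so $F=AW$ with $W\in\Pi_2$ and $W\ge0$. As $W$ is a sum of squares of linear polynomials, $\ell(F)>0$. By the separation theorem, $\ell$ lies in the interior of $C$.

Choose $p+1$ points $y_j$ that are not zeros of $A$, with all zeros of $A$ lying between the extreme ones. For small $\varepsilon>0$, we have $\ell-\varepsilon\sum_jA(y_j)\delta_{y_j}\in C$. Therefore
\[
\ell(F)=\sum_{i=1}^Nm_iA(x_i)F(x_i),\qquad F\in\Pi_p,
\]
where $m_i>0$, $A(x_i)\ne0$, and the distinct points $x_i$ include all the $y_j$. Take these as design points, with $\sigma_i^{-2}=m_i/(1+x_i^2)$. Then $K=(1+x^2)A$ is the equivalent kernel of the weighting $1+x^2$, and $B(K)=0$. Any other kernel with zero bias differs from $K$ by a function orthogonal to $\Pi_p$, and $K\in\Pi_p$. So that kernel has larger variance, and $K$ is efficient.

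Suppose that $K=(\alpha+\beta x)_+P$ on the design, with $P\in\Pi_{p-1}$. Since $K$ is non-zero at every design point, $\alpha+\beta x>0$ on $[x_-,x_+]$. Since $N>p$, the identity $(1+x^2)A=(\alpha+\beta x)P$ holds for all $x$. Comparing degrees gives $\beta\ne0$. Then $-\alpha/\beta$ is a zero of $A$ outside $[x_-,x_+]$, a contradiction. $\square$

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Anava, O. and Levy, K. Y. (2016). $k^*$-nearest neighbors: from global to local. {\em Advances in Neural Information Processing Systems} {\bf 29}.

Armstrong, T. B. and Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. {\em Quantitative Economics} {\bf 11} 1--39.

Br\"and\'en, P. (2007). Polynomials with the half-plane property and matroid theory. {\em Adv.\ Math.} {\bf 216} 302--320.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. {\em Ann.\ Statist.} {\bf 25} 1691--1708.

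Dodin, M. (2021). Optimized inference in regression kink designs. arXiv:2111.10713.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. {\em Ann.\ Inst.\ Statist.\ Math.} {\bf 49} 79--99.

Gasser, T., M\"uller, H. G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. {\em J. Roy.\ Statist.\ Soc.\ Ser.\ B} {\bf 47} 238--252.

Granovsky, B. L. and M\"uller, H. G. (1989). On the optimality of a class of polynomial kernel functions. {\em Statistics and Decisions} {\bf 7} 301--312.

Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. {\em Rev.\ Econ.\ Statist.} {\bf 101} 264--278.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. {\em Pacific J. Math.} {\bf 13} 1251--1279.

M\"uller, H. G. (1985). On the number of sign changes of a real function. {\em Period.\ Math.\ Hungar.} {\bf 16} 209--213.

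M\"uller, H. G. (1987). Weighted local regression and kernel methods for nonparametric curve fitting. {\em J. Amer.\ Statist.\ Assoc.} {\bf 82} 231--238.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. {\em Ann.\ Statist.} {\bf 6} 1122--1137.

Sidorenko, A. and Riedel, K. S. (2018a). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044 (manuscript dated 1993).

Sidorenko, A. and Riedel, K. S. (2018b). Sufficient conditions for a linear estimator to be a local polynomial regression. arXiv:1803.06050.

\end{document}
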